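# Few-shot Linear Discriminant Analysis for Spiked Covariance Model: Minimax Error Below and Near the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two Gaussian classes in dimension $p$ whose common covariance matrix has a fixed number of spikes and a known noise level. One class has a training sample of size proportional to $p$, while the other has only $m=o(p)$ observations. The mean difference has squared norm $\alpha$ and a non-vanishing correlation with the leading spike. Performance is measured by the balanced error, in the worst case over positions and orientations. For fixed distinct spikes, the minimax error tends to zero if and only if $\alpha$ is much larger than $(p/m)^{1/2}$, $(p/m)^{1/3}$ or $1$, according as the leading spike is below, at or above the Baik–Ben Arous–Péché threshold. When $m\to\infty$, $1\le\alpha=o(p/m)$, and the spikes lie below the threshold or approach it from either side, we determine the exact asymptotic minimax error over all classifiers. If moreover $m\gg\log\log p$, a closed-form linear classifier attains it without knowing the spikes or their number. At the threshold, its error can tend to zero while that of every classifier of the improved LDA form tends to $1/2$.

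**Keywords:** Linear Discriminant Analysis, Spiked Covariance Models, Imbalanced Classes, Minimax Lower Bounds, Random Matrix Theory.

## 1. Introduction

In high dimension, linear discriminant analysis (LDA) suffers from estimation noise in both the class means and the covariance matrix. For spiked covariance matrices, Sifaou, Kammoun and Alouini (2020) proposed an improved classifier, I-LDA, which reweights a fixed number of leading sample eigenvectors so as to minimize the limiting error. A variant with an optimized intercept, OII-LDA, is designed for imbalanced classes. Their analysis assumes that both class sizes are proportional to $p$ and that the spikes are fixed above the threshold of Baik, Ben Arous and Péché (2005).

In this paper, we ask how far this approach can be improved when the imbalance is extreme and the spikes may be weak. The minority class has $m=o(p)$ samples, possibly just one. Its sample mean is then mostly noise, and the nearest centroid rule needs a squared separation of order $(p/m)^{1/2}$. The majority class can help, because its sample eigenvectors indicate where the mean difference is likely to lie.

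We quantify this help when the mean difference is correlated with the leading spike. Below the threshold, it improves the effective separation by an explicit factor. At the threshold, it lowers the exponent from $1/2$ to $1/3$. Our lower bound applies to every classifier, linear or not. We also show that this gain is in general out of reach of a bounded number of leading eigenvectors, whatever their weights.

The closest works optimize within a class of spectral rules when all sample sizes are proportional to $p$. Besides Sifaou et al. (2020), these include Lolas (2020) and Li et al. (2022) for LDA, and Lecoiu, Mukherjee and Sur (2026) for spiked regression. Lower bounds over all classifiers were obtained by Lelarge and Miolane (2019) for a known isotropic covariance, and by Cai and Zhang (2019) under sparsity. Bloemendal et al. (2016) showed that non-outlier eigenvectors near the spectral edge lean towards a nearly critical spike, and Noiry (2021) computed the limiting spectral measure in the direction of a spike. Our classifier exploits this effect. To our knowledge, neither the few-shot exponent $1/3$ nor a matching lower bound has appeared before.

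Section 2 describes the model, and Section 3 gives the classifier and the main results. Section 4 illustrates them and Section 5 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite order. The standard normal distribution function is $\Phi$. The notation $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$, and $a\sim b$ means that $a/b\to1$. Constants $C$ do not depend on $n$.

## 2. Linear Discriminant Analysis with a Rare Class

We observe $n_i$ independent vectors from $\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^p$, for $i=0,1$. Put $n=n_0+n_1$, $m=n_1$ and $c=p/n$. The noise level is known and normalized to one:
$$\Sigma=I_p+\sum_{j=1}^r\lambda_jv_jv_j^T,\qquad \lambda_1\ge\dots\ge\lambda_r\ge0,$$
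with $v_1,\dots,v_r$ orthonormal. Let
$$\mu=\mu_1-\mu_0,\qquad \alpha=\|\mu\|^2,\qquad b_j=(v_j^T\mu)^2/\alpha .$$
We treat the rest of $\mu$ as a spike of strength zero, by setting $k=r+1$, $\lambda_k=0$ and $b_k=1-\sum_{j\le r}b_j$. Then $\mu=V\beta$ and $\Sigma=I_p+V\Lambda V^T$, where $V$ is a $p\times k$ orthonormal frame, $\beta_j=\sqrt{\alpha b_j}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

Let $\epsilon_i$ be the misclassification rate on class $i$, conditionally on the training data. We use the balanced error $\epsilon=(\epsilon_0+\epsilon_1)/2$, so that ignoring the rare class gives error $1/2$. Let $\Theta$ be the set of all $(\mu_0,\mu_1,\Sigma)$ with given values of $\alpha$, $(\lambda_j)$ and $(b_j)$. The minimax error is
$$\epsilon^\star=\inf_{\text{classifiers}}\ \sup_{\Theta}\ \mathbb E\,\epsilon .$$
The infimum is over all measurable rules, which may use $\alpha$, $(\lambda_j)$ and $(b_j)$. The set $\Theta$ is a single orbit under rigid motions, so the error of an equivariant rule has the same law at all its points.

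Let $\bar x_i$ be the sample means, $\hat\mu=\bar x_1-\bar x_0$, and $\hat\Sigma=\sum_is_iu_iu_i^T$ the pooled sample covariance matrix, with $s_1\ge s_2\ge\cdots$. An LDA rule assigns $x$ to class 1 when
$$W(x)=\Big(x-\frac{\bar x_0+\bar x_1}{2}\Big)^TH\hat\mu+\vartheta \tag{1}$$
is positive. The nearest centroid rule takes $H=I_p$. The classifiers I-LDA and OII-LDA take $H=I_p+\sum_{j\le r}w_ju_ju_j^T$.

## 3. Optimal Few-shot Classification

### 3.1. Proposed classifier

We group the sample eigenvectors into blocks and weight each block by its estimated fraction of signal. This is the principle of blockwise Stein estimation (Cavalier and Tsybakov, 2001).

Let $P_1,\dots,P_L$ be mutually orthogonal spectral projections of $\hat\Sigma$, of ranks $p_l$. Let $\tau>0$ and $\tilde m=n_0n_1/n$. Define
$$\hat B_l=\|P_l\hat\mu\|^2,\qquad \hat A_l=\hat B_l-\frac{p_l}{\tilde m},\qquad 
w_l=\begin{cases}\hat A_l/\hat B_l&\text{if }\hat A_l>(\tau\hat B_l)^{1/2},\\0&\text{otherwise,}\end{cases}$$
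and use the score (1) with
$$H=\sum_{l=1}^Lw_lP_l,\qquad \vartheta=\frac12\Big(\frac1{n_1}-\frac1{n_0}\Big)\operatorname{tr}H. \tag{2}$$

Write $\omega=1+\sqrt c$, so that $\omega^2$ is the upper edge of the Marchenko–Pastur law. We call block LDA (B-LDA) the following instance of (2). Put $\eta=(\log\log p/m)^{1/3}$ and $\tau=\eta^2$, and take the spectral projections on the intervals
$$\big\{x:\ (1+\eta)^{l-1}\le\pm\,p^{2/3}(x-\omega^2)<(1+\eta)^l\big\},\qquad 1\le l\le\Big\lceil\frac{\log p}{\log(1+\eta)}\Big\rceil. \tag{3}$$
This rule uses none of $r$, $\alpha$, $\lambda_j$ and $b_j$.

### 3.2. The minimax error

**Assumption 1**

*(i) $n,p\to\infty$, with $c=p/n$ and $r$ fixed.*

*(ii) The $\lambda_j$ may depend on $n$, and $\limsup\lambda_1\le\sqrt c$.*

*(iii) The $b_j$ may depend on $n$, and $\liminf b_1>0$.*

*(iv) $m\ge1$, $\alpha\ge1$ and $m\alpha/p\to0$.*

**Remark 1**

- Assumption (ii) lets several spikes approach the threshold $\sqrt c$, from either side and at any speed. Fixed spikes above the threshold are treated in Corollary 4.
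- Assumption (iv) excludes only the extremes. If $\alpha<1$, the error cannot vanish. If $m=o(p)$ and $\alpha$ is at least of order $p/m$, the bias-corrected nearest centroid rule is already consistent.

Let $\nu$ be the Marchenko–Pastur law of ratio $c$, including its atom at zero when $c>1$. Put
$$f_j(x)=\frac{c(1+\lambda_j)}{(1+\lambda_j)(c+\lambda_j)-\lambda_jx},\qquad f=\alpha\sum_{j=1}^kb_jf_j .$$
Let $a_j=(1-c/\lambda_j^2)/(1+c/\lambda_j)$ if $\lambda_j>\sqrt c$, and $a_j=0$ otherwise. The *effective separation* with $m$ minority samples is
$$S(m)=\alpha\sum_{j=1}^ra_jb_j+\int\frac{f^2}{f+p/m}\,d\nu. \tag{4}$$
The first term comes from the outlying eigenvectors and the second from the bulk. To describe its size, define
$$\delta_j=\frac{\lambda_j}{\sqrt c}-1,\qquad h=\frac{m\alpha}{p},\qquad \zeta^2=\delta_1^2+h,\qquad \zeta_+^2=\max(\delta_1,0)^2+h .$$

**Proposition 1** *Under Assumption 1, $S(m)\asymp\alpha\zeta_+^2/\zeta$. Moreover:*

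*(a) If $\limsup\lambda_1<\sqrt c$, then*
$$S(m)\sim\frac{m\alpha^2}{p}\sum_{j,l=1}^k\frac{b_jb_l}{1-\lambda_j\lambda_l/c}.$$

*(b) Suppose that, for some $q\ge1$, $\lambda_j\to\sqrt c$ for $j\le q$ and $\limsup\lambda_{q+1}<\sqrt c$. With $D=\operatorname{diag}(\delta_1,\dots,\delta_q)$ and $\beta_*=(\beta_1,\dots,\beta_q)^T$,*
$$S(m)\sim\frac1\omega\,\beta_*^T\Big[D+\Big(D^2+\frac{\omega m}{p}\beta_*\beta_*^T\Big)^{1/2}\Big]\beta_* .$$

**Proof** See Appendix A. ■

In particular, a single spike exactly at the threshold gives $S(m)\sim(\alpha b_1)^{3/2}\sqrt{m/(\omega p)}$. We can now state the main result.

**Theorem 2** *Let Assumption 1 hold.*

*(a) If $m\to\infty$, however slowly, then*
$$\epsilon^\star=\Phi\Big(-\tfrac12\sqrt{S(m)}\Big)+o(1).$$

*(b) For any sequence $m\ge1$, $\epsilon^\star\to0$ if and only if $S(m)\to\infty$. If $S(m)\to0$, then $\epsilon^\star\to1/2$.*

**Proof** See Appendix B for the lower bounds and Appendix C for the upper bounds. ■

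**Theorem 3** *Under Assumption 1, if $m/\log\log p\to\infty$, then*
$$\epsilon^{\text{B-LDA}}-\Phi\Big(-\tfrac12\sqrt{S(m)}\Big)\longrightarrow0\quad\text{in probability.}$$

**Proof** See Appendix C. ■

By Proposition 1, the transition takes place in a window of width $(m/p)^{1/3}$. Under Assumption 1, $S(m)$ is of order one at the following separations.

| Leading spike | Order of $\alpha$ |
|---|---|
| $\delta_1\le-(m/p)^{1/3}$ | $(\lvert\delta_1\rvert\,p/m)^{1/2}$ |
| $\lvert\delta_1\rvert\le(m/p)^{1/3}$ | $(p/m)^{1/3}$ |
| $\delta_1\ge(m/p)^{1/3}$ | $1/\delta_1$ |

**Corollary 4** *Let $c$, $r$, $\lambda_1>\dots>\lambda_r>0$ and $(b_j)$ be fixed, with $b_1>0$. Let $1\le m=o(p)$ and let $\alpha>0$ be any sequence. Then $\epsilon^\star\to0$ if and only if*
$$\alpha\gg\begin{cases}(p/m)^{1/2}&\text{when }\lambda_1<\sqrt c,\\ (p/m)^{1/3}&\text{when }\lambda_1=\sqrt c,\\ 1&\text{when }\lambda_1>\sqrt c.\end{cases}$$

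**Proof** See Appendix D. ■

### 3.3. Limits of the finite-rank approach

The same function $S$ governs the value of the leading eigenvectors. If $K$ minority samples would be useless, then so are $K$ principal components.

**Theorem 5** *Let Assumption 1 hold, and let $K=K_n\ge1$ satisfy $S(K)\to0$. Consider any rule (1) with $H=w_0I_p+\sum_{j\le K}w_ju_ju_j^T$. The real weights and the intercept may depend on both the data and the true parameters. Then*
$$\epsilon\ge\Phi\Big(-\frac\alpha2\sqrt{\frac mp}\Big)-o_P(1).$$

**Proof** See Appendix D. ■

**Remark 2** The right-hand side is the limiting error of the bias-corrected nearest centroid rule. When $\lambda_1=\sqrt c$, the theorem shows that I-LDA and OII-LDA are no better than guessing if $\alpha\ll\min\{(p/m)^{1/2},p^{1/3}\}$. At the optimal scale $\alpha\asymp(p/m)^{1/3}$, the same is true of every rule of this form with $K=o(m)$.

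## 4. Numerical Illustrations

The values below are evaluations of the limiting formulas, not simulations.

### 4.1. Below the threshold

Take $c=1$, $r=1$, $b_1=1/2$ and $m\alpha^2/p=4$, with $m\to\infty$ and $m=o(p)$.

| $\lambda_1$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|
| Lower bound for OII-LDA with any weights | $0.159$ | $0.159$ | $0.159$ |
| Minimax error | $0.149$ | $0.075$ | $0.00013$ |

### 4.2. At and just above the threshold

Take $r=1$, $b_1>0$ fixed, $m=\lceil p^{1/3}\rceil$, $\alpha=p^{1/4}$ and $0\le\delta_1\le p^{-3/10}$. Then $S(m)\asymp p^{1/24}$, so the error of B-LDA tends to $0$. On the other hand, $m\alpha^2/p\to0$ and $S(K)=O(p^{-1/20}+K^{1/2}p^{-1/8})$ for $K=o(p^{1/4})$. Every rule of Theorem 5 with such a $K$ therefore has error at least $1/2-o_P(1)$. The same bound applies to the rule with reversed decisions, so the error tends to $1/2$.

## 5. Conclusion

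We determined the separation needed to classify a rare Gaussian class under a spiked covariance model, when the mean difference is correlated with the leading spike. For a growing minority sample and spikes below or near the threshold, we found the exact minimax error. Attaining it requires in general an unbounded number of sample eigenvectors. We did not determine the exact constant for bounded $m$ or for fixed spikes above the threshold. For bounded $m$ and $\delta_1=O(p^{-1/3})$, we expect it to involve the limiting point process at the spectral edge.

## Appendix A. Proof of Proposition 1

Throughout the appendices, we pass to subsequences freely. In particular, we assume that every $\lambda_j$ and $b_j$ converges. Put $\rho_j=\lambda_j/\sqrt c$.

Parametrize $z=1+c+\sqrt c\,(u+1/u)$ with $|u|<1$. The Stieltjes transform of $\nu$ is
$$g(z)=\int\frac{d\nu(x)}{z-x}=\frac{u}{\sqrt c\,(1+\sqrt c\,u)},\qquad zg(z)=1+\frac{u}{\sqrt c}.$$
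For $\lambda_j>0$, we have $f_j(x)=c(1+\lambda_j)/[\lambda_j(z_j-x)]$, where $z_j=\omega^2+\sqrt c\,\delta_j^2/\rho_j$ corresponds to $u=\min(\rho_j,1/\rho_j)$. Partial fractions give
$$\int\frac{f_j\,d\nu}{z-x}+\frac{a_j}{z-z_j}=f_j(z)\big(g(z)-g(z_j)\big)+\frac{a_j}{z-z_j}=\frac{g(z)}{1-\rho_ju}. \tag{5}$$
For $\lambda_j=0$, we simply have $f_j=1$. Let $\psi$ be the measure $f\nu$ together with atoms of mass $\alpha a_jb_j$ at the points $z_j$. By (5), it has total mass $\alpha$. The Cauchy–Schwarz inequality and (4) give
$$S(m)\ge\frac{\alpha^2}{\alpha+p/m},\qquad S(m)\le S(m')\le\frac{m'}{m}S(m)\quad\text{for }m'\ge m. \tag{6}$$

**Order of magnitude.** On the bulk, put $x=1+c+2\sqrt c\cos\theta$ with $0\le\theta\le\pi$. Then $\omega^2-x\asymp\theta^2$, and
$$d\nu=\frac{2\sin^2\theta}{\pi x}\,d\theta\le C\theta^2d\theta,\qquad f_j=\frac{1+\lambda_j}{\delta_j^2+4\rho_j\sin^2(\theta/2)}\asymp\frac1{\delta_j^2+\theta^2}. \tag{7}$$
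For $\zeta/2\le\theta\le\zeta$, we have $d\nu\asymp\theta^2d\theta$ and $f\asymp\alpha/\zeta^2\le p/m$. This range contributes an amount of order $\alpha h/\zeta$ to (4). The atoms contribute an amount of order $\alpha\max(\delta_1,0)$. Hence $S(m)\ge\alpha\zeta_+^2/(C\zeta)$.

Regard the $j$-th term of the sum in (4) as located at $z_j$. We claim that, for $\kappa\ge1$,
$$\text{the part of (4) outside }\Big\{\kappa^{-2}<\frac{|x-\omega^2|}{\zeta^2}<\kappa^2\Big\}\text{ is at most }\frac C\kappa\,\frac{\alpha\zeta_+^2}{\zeta}. \tag{8}$$
The integrand is at most $\min(f,mf^2/p)$, and there are three contributions.

- The range $\theta\ge\kappa\zeta/C$ gives at most $C\alpha h/(\kappa\zeta)$. So does the atom of $\nu$ at zero, when it lies outside the set.
- The range $\theta\le C\zeta/\kappa$ gives at most $C\alpha\zeta/\kappa$. This suffices if $\delta_1\ge-\sqrt h$, since then $\zeta_+\asymp\zeta$. Otherwise $f\le C\alpha/\zeta^2$, and the range gives at most $C\alpha h/(\kappa^3\zeta)$.
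- Atoms at the $z_j$ exist only if $\delta_1>0$. Those outside the set have total mass at most $C\alpha\zeta/\kappa$.

This proves (8). Taking $\kappa=1$ gives the upper bound on $S(m)$.

**Part (a).** Here $mf/p\to0$ uniformly on the support of $\nu$, so $S(m)\sim(m/p)\int f^2d\nu$. Evaluating (5) at $z=z_l$ gives $\int f_jf_l\,d\nu=1/(1-\rho_j\rho_l)$, which extends to $\rho_l=0$ by continuity.

**Part (b).** Let $\tilde f(\theta)=\omega\sum_{j\le q}\beta_j^2/(\delta_j^2+\theta^2)$. Use $A^{1/2}=\frac2\pi\int_0^\infty[I-\theta^2(A+\theta^2I)^{-1}]\,d\theta$ and the Sherman–Morrison formula. The right-hand side of (b) is then equal to
$$\frac2\omega\sum_{j\le q}\beta_j^2\max(\delta_j,0)+\frac{2}{\pi\omega^2}\int_0^\infty\frac{\tilde f^2}{\tilde f+p/m}\,\theta^2d\theta .$$
The first term is $1+o(1)$ times the first term of (4). Since $\zeta\to0$, (7) shows that the two integrands are uniformly equivalent for $\theta/\zeta$ in compact subsets of $(0,\infty)$. The estimates proving (8) control the remaining parts of both integrals. ■

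## Appendix B. Lower Bounds in Theorem 2

### B.1. An auxiliary estimation problem

Let $N=n-1$. Let $V$ and $U$ be independent uniform orthonormal frames of sizes $p\times k$ and $N\times k$. We observe
$$X=\sqrt N\,VMU^T+Z,\qquad Y=V\Gamma^{1/2}+Z', \tag{9}$$
where $Z,Z'$ have independent standard Gaussian entries. The $k\times k$ matrices $M,\Gamma$ are deterministic and positive semidefinite, with $\|M^2-\Lambda\|=O(p^{-1/2})$ and $\|\Gamma\|=o(p)$.

Put $\hat V=\mathbb E[V\mid X,Y]$ and $Q=Q(\Gamma)=\mathbb E\,\hat V^T\hat V$. By sufficiency, an additional observation $Vy+\mathcal N(0,I_p)$ with $y\in\mathbb R^k$ amounts to adding $yy^T$ to $\Gamma$. In particular, $Q$ is nondecreasing in $\Gamma$.

Let $(V^0,U^0)=(V,U)$, and let $(V^1,U^1)$ and $(V^2,U^2)$ be independent draws from the posterior. These three replicas are i.i.d. given the data. Their overlaps are
$$R_{ab}=(V^a)^TV^b,\qquad T_{ab}=(U^a)^TU^b,$$
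and $Q=\mathbb ER_{10}$. The first lemma uses the second moment method (see Perry et al., 2018).

**Lemma 6** *Under Assumption 1(i)–(ii), for every $t>0$, the probability that $\|R_{10}\|+\|T_{10}\|>t$ is exponentially small in $p$. In particular $Q\to0$, and $\mathbb E\|V^Te\|^2\to0$ for every unit vector $e$ computed from the data.*

**Proof** Denote the event by $\mathcal A$. Let $\mathcal L$ be the likelihood ratio of (9) with respect to pure noise. Under (9), $\mathbb P(\mathcal L\le y)\le y$. Bayes' formula therefore gives, for every $y>0$,
$$\mathbb P(\mathcal A)\le y+y^{-1}\,\mathbb E_{\rm prior}\Big[1_{\mathcal A}\exp\big(N\operatorname{tr}(MR_{01}MT_{10})+\operatorname{tr}(\Gamma R_{01})\big)\Big],$$
where the two replicas on the right are independent draws from the prior. Since $N\|M\|^2\le\sqrt{pN}+o(p)$, the exponent is at most
$$\tfrac p2\|R_{10}\|_F^2+\tfrac N2\|T_{10}\|_F^2+o(p).$$

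Under the prior, $R_{10}$ and $T_{10}$ are independent. The density of $R_{10}$ on $\{\|R\|<1\}$ is $\det(I-R^TR)^{(p-2k-1)/2}$ times a constant of polynomial size (Eaton, 1989). It is thus at most $\exp(-\frac p2\|R\|_F^2-\frac p4\|R\|^4+o(p))$. The same holds for $T_{10}$ with $N$ in place of $p$. The expectation is therefore exponentially small, and we take $y$ equal to its square root.

The last assertion follows from $\mathbb E(v_j^Te)^2\le\mathbb E\|\mathbb E[v_jv_j^T\mid X,Y]\|_F\le(\mathbb E\|R_{10}\|^2)^{1/2}$. ■

Because $\alpha$ diverges, we need the size of the vanishing matrix $Q$ up to a factor $1+o(1)$. This is the main step of the paper.

**Lemma 7** *Under Assumption 1, if $\|\Gamma-m\beta\beta^T\|=O(m\sqrt\alpha)$, then*
$$\beta^TQ\beta\le(1+o(1))\,S(m)+o(1).$$

The proof adds a small amount of side information, a standard device in Bayesian inference (see Barbier, 2021). The use of a differential inequality in the strength of that information is inspired by Aizenman and Barsky (1987).

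**Proof** If $\alpha$ is bounded, Lemma 6 suffices. We therefore assume $\alpha\to\infty$, so that $1/p=o(h)$. Fix $\gamma\in(0,1)$. We may also assume $\alpha\operatorname{tr}Q>\gamma$, since otherwise $\beta^TQ\beta\le\gamma$.

*Step 1: side information.* Let $F(t)=\operatorname{tr}Q(\Gamma+tI)$. The derivative of the minimum mean square error in a Gaussian channel is minus the expected squared Frobenius norm of the posterior covariance (Payaró and Palomar, 2009). Hence $F'(t)=\mathbb E\|\operatorname{Cov}(\operatorname{vec}V\mid X,Y)\|_F^2$. Since
$$\int_0^{\gamma\alpha}\frac{F'}{F^2}\,dt\le\frac1{F(0)}\le\frac\alpha\gamma,$$
some $t\in[0,\gamma\alpha]$ satisfies $F'(t)\le\gamma^{-2}F(t)^2$. Replace $\Gamma$ by $\Gamma+tI$. This only increases $Q$, and now
$$\Big\|\frac\Gamma p-\frac mp\beta\beta^T\Big\|\le(\gamma+o(1))h. \tag{10}$$

Let $\hat v_j$ be the columns of $\hat V$, and put $\Xi=\sum_j\mathbb E\|\hat v_j\|^4$. Then $(\operatorname{tr}Q)^2\le k\Xi$. With $C_j=\mathbb E[v_jv_j^T\mid X,Y]$, we have $\mathbb E(R_{10})_{jl}^2=\mathbb E\operatorname{tr}(C_jC_l)$. Also $C_j=\operatorname{Cov}(v_j\mid X,Y)+\hat v_j\hat v_j^T$. The choice of $t$ therefore gives
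$$\mathbb E\|R_{10}\|_F^2\le C\gamma^{-2}\,\Xi. \tag{11}$$

*Step 2: two exact identities.* The posterior density is proportional to $e^{\mathcal H}$, where
$$\mathcal H=\sqrt N\operatorname{tr}(MV^TXU)+\operatorname{tr}(\Gamma^{1/2}V^TY).$$
Given the other columns, $v_l$ ranges over a sphere of dimension $p-k$. On this sphere, for a fixed vector $y$ and a smooth function $\phi$,
$$(p-k)\int\phi\;y^Tv_l=\int y^T(I-VV^T)\nabla_{v_l}\phi .$$
Apply this to replica $0$, with $\phi=e^{\mathcal H}$ and $y$ a column of $V^1$. The projection removes the signal in (9), so
$$(p-k)Q=\mathbb E\big[(V^1)^T(I-VV^T)(\sqrt N\,ZUM+Z'\Gamma^{1/2})\big].$$

Now integrate by parts in the Gaussian noise, with $(V,U)$ fixed. Differentiating the posterior law of replica 1 replaces $Z$ by $\sqrt N\,[V^1M(U^1)^T-V^2M(U^2)^T]$, and $Z'$ by $(V^1-V^2)\Gamma^{1/2}$. With $J_a=NMT_{a0}M+\Gamma$, we get
$$(p-k)Q=\mathbb E\big[(I-R_{10}R_{01})J_1-(R_{12}-R_{10}R_{02})J_2\big]. \tag{12}$$

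Repeat the computation for the columns $U_l$ of $U$, inserting a smooth matrix function $\Psi$ of replicas 0 and 1. This gives
$$\begin{aligned}(N-k)\,\mathbb E\langle\Psi,T_{10}\rangle={}&N\,\mathbb E\big\langle\Psi,\ (I-T_{10}T_{01})MR_{10}M-(T_{12}-T_{10}T_{02})MR_{20}M\big\rangle\\&+\mathbb E\sum_{j,l}(U^1_j)^T(I-UU^T)\nabla_{U_l}\Psi_{jl}.\end{aligned} \tag{13}$$

*Step 3: a quadratic equation.* Put $\chi=\mathbb E(\|R_{10}\|_F^2+\|T_{10}\|_F^2)$, which tends to zero by Lemma 6. Write $\mathcal E$ for any scalar or matrix of size $o(\chi+h)$. By Hölder's inequality and Lemma 6, any product of three or more overlaps between distinct replicas has expected norm $\mathcal E$.

Take $\Psi=T_{10}-MR_{10}M$ in (13). The last sum lies in $[0,k^2]$, so
$$\mathbb E\|T_{10}-MR_{10}M\|_F^2=\mathcal E. \tag{14}$$
By Cauchy–Schwarz, we may therefore replace $T_{ab}$ by $MR_{ab}M$ in any term that is quadratic in the overlaps, at a cost $\mathcal E$. Replacing $M^2$ by $\Lambda$ in a linear or quadratic term costs $O(\sqrt{\chi/p})=\mathcal E$.

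Define $\Pi=\mathbb E[R_{12}\Lambda R_{20}]$. Taking $\Psi$ constant in (13) yields $\mathbb ET_{10}=M(Q-\Pi)M+\mathcal E$. Substitute this in (12) and divide by $N$. The terms containing both $\Gamma$ and an overlap are $o(h)$, and we obtain
$$cQ=\Lambda Q\Lambda-(I+\Lambda)\Pi\Lambda+c\,\Gamma/p+\mathcal E. \tag{15}$$
Clearly $\|\Pi\|\le C\chi$. Two applications of Jensen's inequality give
$$\Pi=\mathbb E\big[\hat V^TV\Lambda V^T\hat V\big]\succeq\mathbb E\big[\hat V^T\hat V\Lambda\hat V^T\hat V\big]\succeq Q\Lambda Q. \tag{16}$$
These inequalities point in the direction we need, so no concentration of the overlaps is required.

*Step 4: size of the remainder.* The diagonal of (15) reads
$$(c-\lambda_j^2)Q_{jj}+\lambda_j(1+\lambda_j)\Pi_{jj}=O(h)+\mathcal E. \tag{17}$$
If $\lambda_j\to\sqrt c$, use $\Pi_{jj}\ge\lambda_j\mathbb E\|\hat v_j\|^4$ and $Q_{jj}\le\sqrt\Xi$. Otherwise, use $\Pi_{jj}\ge0$ and $\mathbb E\|\hat v_j\|^4\le Q_{jj}$. Summing over $j$ gives
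$$\Xi\le C\max(\delta_1,0)\sqrt\Xi+Ch+\mathcal E .$$
By (11) and (14), $\chi\le C\gamma^{-2}\Xi+o(h)$. It follows that, for fixed $\gamma$,
$$\chi=O(\zeta_+^2),\qquad \mathcal E=o(\zeta_+^2),\qquad |\delta_j|\,Q_{jj}=O(\zeta_+^2)\quad\text{for all }j. \tag{18}$$

*Step 5: the case $\lim\lambda_1<\sqrt c$.* Here $\zeta_+^2=h$ and $\operatorname{tr}Q=O(h)$. For every $t>0$,
$$\mathbb E\|\hat v_j\|^4=\mathbb E\big[\|\hat v_j\|^2(R_{10})_{jj}\big]\le tQ_{jj}+\mathbb P(\|R_{10}\|>t).$$
Thus $\Xi$, $\chi$ and $\Pi$ are all $o(h)$, and (15) gives
$$Q_{jl}=\frac{\Gamma_{jl}/p}{1-\rho_j\rho_l}+o(h).$$
By (10) and Proposition 1(a), $\beta^TQ\beta\le(1+C\gamma+o(1))S(m)$.

*Step 6: the case $\lambda_1\to\sqrt c$.* Use the notation of Proposition 1(b), and let $Q_*$ and $\Pi_*$ be the leading $q\times q$ blocks. By (16) and (18),
$$\Pi_*\succeq\sqrt c\,Q_*^2-o(\zeta_+^2)I,\qquad DQ_*D=o(\zeta_+^2).$$
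The leading block of $(I+\Lambda)\Pi\Lambda$ is $\omega\sqrt c\,\Pi_*+o(\zeta_+^2)$. Hence (15) and (10) give
$$\omega Q_*^2-DQ_*-Q_*D\preceq\frac mp\beta_*\beta_*^T+(\gamma+o(1))\zeta_+^2I .$$
Let $A=D^2+(\omega m/p)\beta_*\beta_*^T$ and $y=2\omega\gamma\zeta_+^2$. For large $n$, the last display implies $(\omega Q_*-D)^2\preceq A+yI$. The square root is operator monotone, so
$$\omega Q_*\preceq D+(A+yI)^{1/2}.$$

The norm of $(A+yI)^{1/2}-A^{1/2}$ is at most $\sqrt y$. When $\delta_1<0$, it is also at most $y/|\delta_1|$, because $A\succeq\delta_1^2I$. Use the first bound if $\delta_1\ge-\sqrt h$ and the second otherwise. In both cases the norm is at most $C\sqrt\gamma\,\zeta_+^2/\zeta$. Proposition 1 now gives
$$\beta_*^TQ_*\beta_*\le(1+C\sqrt\gamma+o(1))S(m).$$
For $j>q$, (18) gives $\beta_j^2Q_{jj}=O(\alpha\zeta_+^2)=o(S(m))$, since $\zeta\to0$. As $Q\succeq0$, the same bound therefore holds for $\beta^TQ\beta$.

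Letting $\gamma\downarrow0$ in Steps 5 and 6 proves the lemma. ■

### B.2. From estimation to classification

We may assume that $S(m)$ is bounded, since the lower bounds are trivial when $S(m)\to\infty$. We bound $\epsilon^\star$ below by the Bayes error for the prior in which $\mu_0=0$ and $V$ is uniform.

After an orthogonal transformation of the minority sample, the training data consist of $N$ independent $\mathcal N(0,\Sigma)$ vectors and the vector $\sqrt m\,\bar x_1$. The former are the columns of $V\Lambda^{1/2}G^T+Z$, with $G$ an $N\times k$ standard Gaussian matrix. By rotational invariance of $G$, this matrix has the form of $X$ in (9), with $M^2=\Lambda^{1/2}G^TG\Lambda^{1/2}/N$. The minority mean and a test point from class $i$ are
$$\sqrt m\,\bar x_1=V(\sqrt m\,\beta+\phi)+\mathcal N(0,I_p),\qquad x=V(i\beta+\phi')+\mathcal N(0,I_p),$$
where $\phi,\phi'$ are independent $\mathcal N(0,\Lambda)$ vectors.

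Reveal $M$, $\phi$ and $\phi'$ to the classifier. They are independent of $(V,U)$ and of the label. Since $\sqrt N(M^2-\Lambda)$, $\phi$ and $\phi'$ are tight, it suffices to treat bounded deterministic sequences of their values.

Put $\xi=V(\beta+\phi')$. Let $\mathcal G_j$ be generated by the training data and $j$ additional observations of $\xi$ in independent standard Gaussian noise. Let $\hat\xi_j=\mathbb E[\xi\mid\mathcal G_j]$. For $j\le m$, Lemmas 6 and 7, applied with $m+j$ in place of $m$, and (6) give
$$\mathbb E\|\hat\xi_j\|^2\le(1+j/m)\,S(m)+o(1). \tag{19}$$

We use the following inequality. If $\xi$ is a bounded random vector, $e$ is independent standard Gaussian noise and $y$ is fixed, then
$$\mathrm{KL}\big(\text{law of }\xi+e\ \big\|\ \mathcal N(y,I)\big)\le\tfrac12\,\mathbb E\big\|\mathbb E[\xi\mid\xi+e]-y\big\|^2. \tag{20}$$
Indeed, the left side equals $\frac12\mathbb E\|\xi-y\|^2-I(\xi;\xi+e)$. The mutual information is half the integral of the minimum mean square error over signal-to-noise ratios in $[0,1]$ (Guo, Shamai and Verdú, 2005). It is thus at least half the error at ratio $1$, which gives (20).

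Apply (20) conditionally on $\mathcal G_j$, to $V\phi'$ with $y=0$. By Lemma 6 and Pinsker's inequality, the conditional law of a class 0 test point is within $o(1)$ of $\mathcal N(0,I_p)$ in expected total variation.

**Part (b).** Take $j=0$. By (19) and (20), the conditional law of a class 1 test point has expected divergence at most $S(m)+o(1)$ from $\mathcal N(0,I_p)$. The Bretagnolle–Huber and Pinsker inequalities give
$$\epsilon^\star\ge\max\Big\{\tfrac14e^{-S(m)},\ \tfrac12-\tfrac12\sqrt{S(m)/2}\Big\}-o(1).$$

**Part (a).** The sequence $(\hat\xi_j)$ is a martingale. By (19), some $j\le\sqrt m$ satisfies $\mathbb E\|\hat\xi_{j+1}-\hat\xi_j\|^2=O(m^{-1/2})$. Reveal $\mathcal G_j$ to the classifier. By (20) with $y=\hat\xi_j$, the conditional law of a class 1 test point is within $o(1)$ of $\mathcal N(\hat\xi_j,I_p)$ in expected total variation. The function $t\mapsto\Phi(-\sqrt t/2)$ is convex and decreasing, so (19) gives
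$$\epsilon^\star\ge\mathbb E\,\Phi\big(-\|\hat\xi_j\|/2\big)-o(1)\ge\Phi\Big(-\tfrac12\sqrt{S(m)}\Big)-o(1).\qquad■$$

## Appendix C. Upper Bounds in Theorem 2 and Proof of Theorem 3

For projections $P_l$ as in Section 3.1, define
$$A_l=\|P_l\mu\|^2,\qquad B_l=A_l+p_l/\tilde m,\qquad S_l=A_l^2/B_l,$$
with $S_l=0$ if $P_l=0$. Note that $\tilde m\sim m$.

### C.1. Spectral estimates near the edge

**Lemma 8** *Let Assumption 1 hold, with $mS(m)\to\infty$, and fix $\gamma>0$. Along a subsequence, there are finitely many disjoint bounded intervals $I_l$, at positive distance from $0$, with the following property. Suppose the endpoints of deterministic intervals $I_{l,n}$ converge to those of $I_l$. Then the spectral projections of $\hat\Sigma$ on $\omega^2+\zeta^2I_{l,n}$ satisfy $\sum_lS_l\ge(1-\gamma)S(m)$ with probability tending to one.*

**Proof** By Proposition 1, $mS(m)\le Cm\alpha\zeta\le Cp\zeta^3$, so $p\zeta^3\to\infty$. This divergence may be arbitrarily slow, so we need a local law without a factor $p^{o(1)}$. We derive it by the recursive moment method (see Lee and Schnelli, 2018).

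*The white matrix.* In this proof, let $N=n-2$. Write $\hat\Sigma=\Sigma^{1/2}\Sigma_\circ\Sigma^{1/2}$, where $\Sigma_\circ=ZZ^T/N$ and $Z$ is a $p\times N$ standard Gaussian matrix. Fix $w$ with $\operatorname{Im}w>0$, and put
$$z=\omega^2+\zeta^2w,\qquad G=(z-\Sigma_\circ)^{-1},\qquad \hat u=\frac{\operatorname{tr}(\Sigma_\circ G)}{\sqrt{pN}}.$$
The parameter $u$ of Appendix A solves $u+1/u=2+\zeta^2w/\sqrt c$. Therefore
$$-\operatorname{Im}u\asymp\operatorname{Im}(1/u)\asymp|u-1/u|\asymp\zeta .$$
Replacing $c$ by $p/N$ changes $u$ by $O(1/(p\zeta))=o(\zeta)$, so we may take $c=p/N$ when estimating $\hat u-u$.

Let $\mathcal P(t)=(t-u)(t-1/u)$. We have
$$\sum_{i,j}\partial_{Z_{ij}}(GZ)_{ij}=\big(N+\operatorname{tr}(\Sigma_\circ G)\big)\operatorname{tr}G+\operatorname{tr}(\Sigma_\circ G^2),\qquad z\operatorname{tr}G=p+\operatorname{tr}(\Sigma_\circ G).$$
Gaussian integration by parts in $\operatorname{tr}(\Sigma_\circ G)=N^{-1}\sum_{i,j}Z_{ij}(GZ)_{ij}$ then gives, for smooth $\phi(Z)$,
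$$\mathbb E[\phi\,\mathcal P(\hat u)]=-\frac z{pN}\,\mathbb E\Big[\phi\operatorname{tr}(\Sigma_\circ G^2)+\sum_{i,j}(GZ)_{ij}\,\partial_{Z_{ij}}\phi\Big].$$
Take $\phi=\overline{\mathcal P(\hat u)}$. The last sum equals $2\bar z\,\overline{\mathcal P'(\hat u)}\operatorname{tr}(\Sigma_\circ G\bar G^2)/\sqrt{pN}$. Also $\operatorname{tr}(\Sigma_\circ G\bar G)=\sqrt{pN}\,|\operatorname{Im}\hat u|/\operatorname{Im}z$. With $y=1/(p\zeta^2)$, we get
$$\mathbb E|\mathcal P(\hat u)|^2\le C\,\mathbb E\Big[\big(y|\mathcal P(\hat u)|+y^2|\mathcal P'(\hat u)|\big)\,|\operatorname{Im}\hat u|\Big].$$

Let $\Delta=|\hat u-u|$. Since $\operatorname{Im}\hat u\le0$, we have $|\hat u-1/u|\asymp\zeta+\Delta$, and so $|\mathcal P(\hat u)|\asymp\Delta(\zeta+\Delta)$. Both $|\mathcal P'(\hat u)|$ and $|\operatorname{Im}\hat u|$ are at most $C(\zeta+\Delta)$. Young's inequality gives
$$\mathbb E[\Delta^2(\zeta+\Delta)^2]\le Cy^2\,\mathbb E(\zeta+\Delta)^2 .$$
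Increasing functions of $\Delta$ are positively correlated, so $\mathbb E\Delta^2\le Cy^2=o(\zeta^2)$.

The eigenvectors of $\Sigma_\circ$ are Haar distributed. Hence $T=V^T\Sigma_\circ GV$ differs from $(\hat u/\sqrt c)I$ by $O_P(\|\Sigma_\circ G\|_F/p)$. Since $\|\Sigma_\circ G\|_F^2\le\|\Sigma_\circ\|\operatorname{tr}(\Sigma_\circ G\bar G)=O_P(p/\zeta)$, we obtain
$$T=\frac u{\sqrt c}I+o_P(\zeta).$$

*The spiked matrix.* The Woodbury identity gives
$$V^T(z-\hat\Sigma)^{-1}V=z^{-1}(I+\Lambda)^{-1/2}(I+T)(I-\Lambda T)^{-1}(I+\Lambda)^{1/2}.$$
As $|1-\rho_ju|\ge|u|\operatorname{Im}(1/u)\ge\zeta/C$, this equals $\operatorname{diag}\big(g(z)/(1-\rho_ju)\big)+o_P(1/\zeta)$.

Let $\hat\psi$ put mass $(u_i^T\mu)^2$ at each $s_i$, and let $\hat\nu$ be the empirical spectral distribution of $\hat\Sigma$. By (5), the Stieltjes transforms of $\hat\psi$ and $\psi$ at $z$ differ by $o_P(\alpha/\zeta)$. Those of $\hat\nu$ and $\nu$ differ by $o_P(\zeta)$, since a finite-rank perturbation contributes only $O(y)$.

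Map the four measures by $x\mapsto(x-\omega^2)/\zeta^2$. Divide $\psi,\hat\psi$ by $\alpha\zeta$, and $\nu,\hat\nu$ by $\zeta^3$. At each fixed $w$, the deterministic measures have bounded Poisson integrals, and the random ones have the same Poisson integrals up to $o_P(1)$. Pass to a subsequence on which these integrals converge. By uniqueness of the Herglotz representation, each random measure converges vaguely, in probability, to the same limit as its deterministic counterpart. Consequently, for $I=\omega^2+\zeta^2I_{l,n}$,
$$\hat\psi(I)=\psi(I)+o_P(\alpha\zeta),\qquad \hat\nu(I)=\nu(I)+o_P(\zeta^3), \tag{21}$$
provided the endpoints of $I_l$ are not atoms of the limits. We choose all endpoints in this way.

*Choice of the intervals.* Take $\kappa$ large, and partition $[-\kappa^2,-\kappa^{-2}]$ into intervals whose endpoints have ratio at most $1+1/\kappa$. Since $z_j\ge\omega^2$, the function $f$ varies by at most this factor on each corresponding interval $I$. Hence
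$$\frac{\psi(I)^2}{\psi(I)+(p/m)\nu(I)}\ge(1+1/\kappa)^{-2}\int_I\frac{f^2}{f+p/m}\,d\nu .$$
On these intervals $f\asymp\alpha/\zeta^2$. Those with $\nu(I)=o(\zeta^3)$ contribute $o(S(m))$ to (4). For the others, (21) shows that $S_l$ is $1+o_P(1)$ times the left side.

If $\delta_1>0$, add the interval $[\kappa^{-2},\kappa^2]$. By interlacing, $s_{r+1}\le\|\Sigma_\circ\|$, and $\|\Sigma_\circ\|=\omega^2+O_P(p^{-2/3})$ (Johnstone, 2001). This block thus has rank at most $r$ with probability tending to one. Here $S(m)\asymp\alpha\zeta$ and $1/m=o(S(m))$, so
$$S_l\ge\hat\psi(I)-r/\tilde m=\psi(I)-o_P(S(m)).$$
Summing over the blocks and using (8), with $\kappa$ large enough, proves the lemma. ■

### C.2. Error of a block classifier

**Lemma 9** *Let $r$ be fixed, $\lambda_1$ bounded, $m=o(n)$ and $m\tau/\log(2L)\to\infty$. For the rule (2), put $d=H\hat\mu$. With probability tending to one,*
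$$\|d\|^2\ge(1-o(1))\sum_{l:\,S_l\ge2\tau}S_l,\qquad \epsilon\le\Phi\Big(-(1-o(1))\frac{\|d\|^2}{2\sqrt{d^T\Sigma d}}\Big),$$
*where the ratio is read as $0$ if $d=0$. Under Assumption 1, moreover, $d^T\Sigma d=(1+o_P(1))\|d\|^2$.*

**Proof** The errors $e_i=\bar x_i-\mu_i$ are independent of $\hat\Sigma$, and $|\operatorname{tr}(P_l\Sigma)-p_l|\le r\lambda_1$. Let $t=(m\tau\log 2L)^{1/2}$. Gaussian tail bounds for linear and quadratic forms show that, with probability at least $1-CLe^{-t}\to1$, all the quantities
$$|\mu^TP_le_i|,\qquad |e_0^TP_le_1|,\qquad |e_i^TP_le_i-p_l/n_i| \tag{22}$$
are at most $C(\sqrt{tB_l/m}+t/m)=o(\sqrt{\tau B_l}+\tau)$, uniformly in $l$. The same bound then holds for $|\hat A_l-A_l|=|\hat B_l-B_l|$.

If $w_l\ne0$, then $\hat B_l>\tau$. It follows that $B_l\sim\hat B_l$, that $A_l\sim\hat A_l$, and that the quantities (22) are $o(A_l)$. If $S_l\ge2\tau$, the same conclusions hold and force $w_l\ne0$. Since $\|d\|^2=\sum_lw_l\hat A_l$, the first claim follows.

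Given the training data, the score of a test point from class $i$ is Gaussian. Its variance is $d^T\Sigma d$ and its mean is
$$\big(i-\tfrac12\big)\mu^TH\mu-\mu^THe_{1-i}+\frac12\Big(e_0^THe_0-\frac{\operatorname{tr}H}{n_0}\Big)-\frac12\Big(e_1^THe_1-\frac{\operatorname{tr}H}{n_1}\Big).$$
By the bounds above, this mean equals $(i-\frac12+o(1))\|d\|^2$. This proves the second claim.

The law of $V^Td/\|d\|$ is the same at all points of $\Theta$. We may thus compute it under the prior of Appendix B.2, where it tends to zero by Lemma 6. This proves the last claim. ■

### C.3. End of the proofs

**Theorem 2.** If $S(m)\to0$, a constant rule suffices. In the remaining cases of (a), and when $S(m)\to\infty$ in (b), we may assume $mS(m)\to\infty$. Use the blocks of Lemma 8 with $\tau=\sqrt{S(m)/m}$. Then $L$ is fixed, $m\tau\to\infty$ and $L\tau=o(S(m))$. Lemma 9 gives
$$\epsilon\le\Phi\Big(-\tfrac12\sqrt{(1-\gamma)S(m)}\Big)+o_P(1).$$
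The rule is equivariant, so the bound holds uniformly on $\Theta$. Take expectations and let $\gamma\downarrow0$. ■

**Theorem 3.** For B-LDA, $L=O(\eta^{-1}\log p)$ and $m\tau=\eta^{-1}\log\log p$. Since $\eta\to0$, Lemma 9 applies. If $S(m)\to0$, it gives $\epsilon\le1/2$ with probability tending to one.

Otherwise, we may assume that $S(m)$ is bounded below. For each interval $I_l$ of Lemma 8, let $\omega^2+\zeta^2I_{l,n}$ be the union of the cells (3) contained in $\omega^2+\zeta^2I_l$. The endpoints converge as required, because $\eta\to0$ and $\zeta^2\gg p^{-2/3}$.

By Cauchy–Schwarz, splitting a block cannot decrease $\sum_lS_l$. Only $O(1/\eta)$ cells are involved, so discarding those with $S_l<2\tau$ costs $O(\tau/\eta)=o(1)$. Lemmas 8 and 9, with $\gamma\downarrow0$, give
$$\epsilon^{\text{B-LDA}}\le\Phi\Big(-\tfrac12\sqrt{S(m)}\Big)+o_P(1).$$
By equivariance, $\mathbb E\,\epsilon^{\text{B-LDA}}\ge\epsilon^\star$. Theorem 2(a) therefore turns this upper bound into convergence in probability. ■

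## Appendix D. Proofs of Corollary 4 and Theorem 5

**Corollary 4.** Even with known parameters, the error is at least $\Phi(-\sqrt\alpha/2)$. We may therefore assume $\alpha\to\infty$.

Suppose $\lambda_1>\sqrt c$. Then $(u_1^Tv_1)^2\to a_1>0$, and $u_1^Tv\to0$ for deterministic unit vectors $v\perp v_1$ (Paul, 2007). Hence $(u_1^T\mu)^2/\alpha\to a_1b_1$ in probability. Apply Lemma 9 to the single block $u_1u_1^T$ with $\tau=\sqrt\alpha$. Since $d^T\Sigma d\le(1+\lambda_1)\|d\|^2$, the error tends to zero.

Suppose $\lambda_1\le\sqrt c$. If $m\alpha/p$ is bounded below, the stated condition on $\alpha$ holds, and the same argument applies to the single block $I_p$. If $m\alpha/p\to0$, apply Theorem 2(b). By Proposition 1, $S(m)\asymp m\alpha^2/p$ when $\lambda_1<\sqrt c$, and $S(m)\asymp(m\alpha^3/p)^{1/2}$ when $\lambda_1=\sqrt c$. ■

**Theorem 5.** By (6), we can choose $m'$ with $m'/K\to\infty$ and $S(m')\to0$. Again by (6), $m'\alpha=o(p)$, and so $K=o(p)$. Let $P$ be the projection on $u_1,\dots,u_K$.

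The law of $\|P\mu\|$ is constant on $\Theta$, so we work under the prior of Appendix B.2, conditionally on $M$. There $P$ is a function of $X$. Adjoin to $X$ an artificial observation $y=\mu+\mathcal N(0,I_p/m')$, which corresponds to $\Gamma=m'\beta\beta^T$. Then
$$0\le\mathbb E\|\hat V\beta-Py\|^2=\beta^TQ\beta-\mathbb E\|P\mu\|^2+K/m' .$$
Lemma 7, applied with $m'$, gives $\beta^TQ\beta\to0$. Hence $\|P\mu\|\to0$ in probability.

The direction $d=H\hat\mu$ lies in the span of $u_1,\dots,u_K$ and $(I-P)\hat\mu$. Since $\hat\mu$ is independent of $P$, and $K=o(p)$ and $\alpha=o(p/m)$,
$$\|(I-P)\hat\mu\|^2=(1+o_P(1))\frac pm,\qquad |\mu^T(I-P)\hat\mu|\le\alpha+O_P\big(\sqrt{\alpha/m}\big).$$
As $\Sigma\succeq I_p$, it follows that, uniformly in the weights,
$$\frac{|d^T\mu|}{\sqrt{d^T\Sigma d}}\le\|P\mu\|+\frac{|\mu^T(I-P)\hat\mu|}{\|(I-P)\hat\mu\|}\le(1+o_P(1))\,\alpha\sqrt{\frac mp}+o_P(1).$$
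For any intercept, the balanced error is at least $\Phi\big(-|d^T\mu|/(2\sqrt{d^T\Sigma d})\big)$, and it equals $1/2$ if $d=0$. This proves the theorem. ■
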